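# Nonnegative Matrix Factorization Requires a Quadratic Exponent, Even for Sufficiently Scattered Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting $K$ topics to the co-occurrence matrix of $p$ words is a nonnegative matrix factorization problem. For fixed $K$ it can be solved in time $p^{O(K^2)}$, while the lower bound of Arora, Ge, Kannan and Moitra excludes only time $p^{o(K)}$. We close this gap. Under the exponential time hypothesis, time $p^{\Omega(K^2)}$ is necessary, even for symmetric matrices of rank $K$ and inverse-polynomial accuracy. The same bound holds for minimum-volume enclosing simplices. Under the randomized hypothesis, the bound persists when the topics are sufficiently scattered, and hence identifiable. A second definition of sufficient scattering, usually regarded as a slight variant of the first, has complexity $p^{\Theta(K)}$. The proofs encode a formula in an integer orthogonal matrix whose rows give the farthest vertices of a polytope with few facets.

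## 1 Introduction

Topic models summarize count data, such as words in documents or codes in medical records, by a few probability distributions. With $p$ words and $K$ topics, the expected data matrix is a product of nonnegative matrices with inner dimension $K$. Fitting the model is therefore an instance of nonnegative matrix factorization (NMF). Geometrically, the task is to find a simplex that contains a given point cloud.

If every topic has an anchor word, the vertices of the simplex appear in the data and can be found in polynomial time [2, 3]. Without anchors, NMF is NP-hard [16]. Since $K$ is usually much smaller than $p$, the relevant question is how the exponent of $p$ grows with $K$. Arora, Ge, Kannan and Moitra [2] gave a polynomial-time algorithm for each fixed $K$, and Moitra [13] improved its running time to $p^{O(K^2)}$. In the other direction, [2] excluded time $p^{o(K)}$ under the exponential time hypothesis (ETH). These results place the exponent between $K$ and $K^2$.

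One might expect identifiable instances to be easier. The standard anchor-free condition for identifiability is *sufficient scattering* [5, 8, 9], which underlies minimum-volume estimation. The associated optimization problems are nonconvex, and the survey [4] stresses that identifiability does not by itself give tractability.

We prove that the exponent is $\Theta(K^2)$, both in general and under sufficient scattering as defined in [5]. The reduction stores a formula with about $K^2\log p$ clauses in an unknown orthogonal matrix. Linear inequalities check each row separately, and orthogonality makes the rows agree with one another.

Two lines of earlier work are closest to the proof. Knauer, König and Werner [11] prove lower bounds for norm maximization over polytopes by encoding large alphabets as points in convex position. A single vertex in dimension $K$ carries only $O(K\log p)$ bits, so a quadratic exponent requires many vertices that carry different information. Huang, Sidiropoulos and Swami [9] show that scattering forces two factorizations to differ by an orthogonal map, up to scaling. We use a quantitative form of their argument to impose orthogonality.

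The paper makes three contributions.

- It proves a $p^{\Omega(K^2)}$ lower bound for nonnegative rank and for minimum-volume enclosing simplices. The exponent in Moitra's algorithm is thus optimal up to a constant factor.
- It proves the same lower bound for recovering sufficiently scattered topics, even from exact population moments.
- It separates the two standard definitions of scattering. Their complexities are $p^{\Theta(K^2)}$ and $p^{\Theta(K)}$.

## 2 Problem setup and method

### 2.1 Topic model and scattering conditions

A *topic matrix* is a matrix $A\in\mathbb R_+^{p\times K}$ whose columns sum to one. Choose a topic uniformly and draw two words from it independently. Their joint law is
$$X=\frac1K AA^\top. \tag{1}$$
We write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. An *$\varepsilon$-factorization* of $X$ is a pair $B,B'\in\mathbb R_+^{p\times K}$ with $\|X-BB'^\top\|_1\le\varepsilon$. An *$\varepsilon$-estimate* of $A$ is a topic matrix within $\ell_1$ distance $\varepsilon$ of $A$ after a permutation of columns.

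The scattering conditions are most convenient in their dual form.

- **(S1)** If $Az\ge0$, then $\mathbf 1^\top z\ge\|z\|_2$.
- **(S2)** Every orthogonal matrix $U$ with $AU\ge0$ is a permutation matrix.
- **(S3)** If $Az\ge0$ and $\mathbf 1^\top z=\|z\|_2$, then $z$ is a multiple of a coordinate vector.

We call $A$ *sufficiently scattered* if it satisfies (S1) and (S2), as in [5]. We call it *strictly scattered* if it satisfies (S1) and (S3), as in [8, 9]. The second notion implies the first. The literature uses the same name for both; see [6] for a comparison. Condition (S1) implies that $A$ has rank $K$.

**Assumption 1 (ETH).** There is $\delta_0>0$ such that no deterministic algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{\delta_0N})$.

By the sparsification lemma [10], this is equivalent to the usual statement in terms of variables. *Randomized ETH* is the same assumption for bounded-error algorithms.

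### 2.2 Orthogonal systems and simplex geometry

All our reductions pass through one intermediate problem.

**Definition 1.** An *orthogonal system* with parameters $d,M\ge2$ and block size $\kappa$ consists of:

- a partition of $[d]$ into blocks $J$ of size at most $\kappa$;
- integers $\rho_{iJ}\ge0$ with $\sum_J\rho_{iJ}=M$ for every row index $i\in[d]$;
- for every $i$, constraints on a vector $y\in\mathbb Z^d$. Each is given by a table, depends on at most two blocks, and is invariant under $y\mapsto-y$.

A vector $y\in\mathbb Z^d$ is *admissible for row $i$* if it satisfies these constraints and $\|y_J\|_2^2=\rho_{iJ}$ for every $J$. A *solution* is a list of pairwise orthogonal vectors $o_1,\dots,o_d$, with $o_i$ admissible for row $i$.

A solution gives $K=2d$ points $(e_i,\pm o_i)$, which form a regular simplex in a suitable metric. The next proposition makes these points the topics of a matrix that can be computed without knowing the solution.

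**Proposition 1 (From orthogonal systems to topic models).** For every $\kappa$ there is a constant $C_\kappa$ with the following property. Given an orthogonal system, put $K=2d$. In time $(KM)^{C_\kappa}$ one can either correctly report that there is no solution, or compute a symmetric rank-$K$ matrix $X\in\mathbb R_+^{p\times p}$ with $p\le(KM)^{C_\kappa}$. Its entries sum to one and have a common denominator at most $p^{C_\kappa}$. Moreover:

1. If there is a solution, then (1) holds for a topic matrix $A$ satisfying (S1).
2. If the solution is unique up to the signs of its rows, then $A$ also satisfies (S2).
3. If there is a solution and each row has only one admissible vector up to sign, then $A$ also satisfies (S3).
4. If there is no solution, then $X$ has no $p^{-C_\kappa}$-factorization.

### 2.3 The reduction

A *$u$-grid system* with alphabet size $D$ has a variable $x_{\alpha\beta}\in\{0,\dots,D-1\}$ in each cell of a $u\times u$ grid. Each constraint involves one cell, or two cells in a common row or column. A formula with $N$ clauses can be packed into such a system with $\log_2D=15\lceil N/u^2\rceil$ (Lemma 1).

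**Proposition 2 (Encoding a grid in an orthogonal matrix).** Let $K=2d\ge40$, $u=\lfloor K/40\rfloor$, $D\ge2$ and $M=((KD)^7+1)^4$. From a $u$-grid system with alphabet size $D$, one can compute sign-invariant constraints for each row $i\in[d]$, each on at most two coordinates, in time polynomial in $M$. The grid system is solvable if and only if there are pairwise orthogonal $o_1,\dots,o_d\in\mathbb Z^d$ of squared norm $M$ that satisfy these constraints.

Proposition 2 does not supply the block norms required by Definition 1, so the reduction enumerates them.

**Algorithm 1: Deciding satisfiability with a factorization routine.**

*Input:* a 3-CNF formula, an even integer $K$, and a block size $\kappa$.

1. Pack the formula into a $\lfloor K/40\rfloor$-grid system.
2. Compute $M$ and the row constraints of Proposition 2.
3. Partition $[d]$ into $\lceil d/\kappa\rceil$ blocks of size at most $\kappa$.
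4. For every choice of block norms $(\rho_{iJ})$, apply Proposition 1 and run the routine on any matrix produced.
5. Accept if one of these matrices has a factorization.

**Remark 1 (Cost of enumeration).** There are at most $(M+1)^{d^2/\kappa}$ choices in step 4, while the formula has order $d^2\log M$ clauses. A large constant $\kappa$ therefore makes the enumeration cheaper than the time that ETH requires for the formula.

## 3 Theoretical guarantees

The positive constants $\delta,C,K_0$ below depend only on $\delta_0$. Each theorem holds for every fixed even $K\ge K_0$, and constants hidden in running times may depend on $K$. All proofs are in Appendix A.

**Theorem 1 (Quadratic exponent for NMF).** Assume ETH. Consider symmetric rank-$K$ matrices $X\in\mathbb R_+^{p\times p}$ whose entries sum to one and have a common denominator at most $p^C$. No deterministic algorithm with running time $O(p^{\delta K^2})$ distinguishes the following cases:

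- $X=AA^\top/K$ for a topic matrix $A$ satisfying (S1);
- $X$ has no $p^{-C}$-factorization.

In particular, for no function $f$ can one decide in time $f(K)p^{o(K^2)}$ whether the nonnegative rank is at most $K$. This matches [13]. The same conclusion holds for the completely positive rank, which requires $B=B'$.

The construction also applies to minimum-volume enclosing simplices, a problem shown to be NP-hard by Packer [14].

**Corollary 1 (Minimum-volume simplex).** Assume ETH. No deterministic algorithm with running time $O(p^{\delta K^2})$ approximates, within a factor $1+p^{-C}$, the least volume of a simplex containing $p$ given points of $\mathbb Q^{K-1}$. This holds for coordinates with $O(\log p)$ bits.

The lower bound survives a promise of identifiability.

**Theorem 2 (Sufficiently scattered topics).** Assume randomized ETH. Let the input be $X=AA^\top/K$, with common denominator at most $p^C$ and with $A$ sufficiently scattered. No algorithm with running time $O(p^{\delta K^2})$ returns a $p^{-C}$-factorization with probability at least $2/3$ on all such inputs. The same holds for returning a $p^{-C}$-estimate of $A$.

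**Theorem 3 (Strictly scattered topics).** Theorem 2 holds for strictly scattered $A$, with $O(p^{\delta K^2})$ replaced by $O(p^{\delta K})$.

Both bounds apply to learning from samples, because documents can be simulated from $X$. They are attained by the determinant criterion of [8] and by the ellipsoid criterion of Lin et al. [12], here used in dual form. We record the running times for completeness.

**Proposition 3 (Matching upper bounds).** Let $X$ be a rational matrix of encoding length $\Lambda$ with the same column space as a topic matrix $A$. If $A$ is sufficiently scattered, its columns can be recovered exactly in time $p^{O(K^2)}\Lambda^{O(1)}$. If $A$ is strictly scattered, time $p^{O(K)}\Lambda^{O(1)}$ suffices.

The two exponents have a geometric explanation. The polytope $\{z:Az\ge0,\ \mathbf 1^\top z=1\}$ lies in the unit ball and has $p^{O(K)}$ vertices. Under (S3), the topics are its only vertices on the sphere. Under (S2), many vertices may lie on the sphere, and one must still find $K$ of them that are mutually orthogonal.

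## 4 Discussion and limitations

The results determine the exponent of NMF up to a constant factor. They also show that the choice between (S2) and (S3) changes the cost of recovery, although both give identifiability.

The bounds are worst-case and conditional, and the constant $\delta$ is small. They concern inverse-polynomial accuracy and do not settle the complexity of constant-accuracy approximation.

The observation model also matters. If every document has a single topic and at least three words, third moments permit efficient recovery [1]. Long documents do not help in the general mixed-membership model, however. Each normalized column of (1) is a mixture of the topics, so documents of any length with these word distributions can be simulated from $X$. The lower bounds for estimating $A$ apply to such corpora as well.

## Appendix A: Proofs and technical details

### A.1 Notation and proof roadmap

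For matrices, $\|\cdot\|$ is the operator norm and $\sigma_K$ is the $K$th largest singular value. The notation $O_K$ hides constants depending on $K$. We use two classical facts. Every nonnegative integer is a sum of four squares (Lagrange). Every odd $m>0$ is the squared norm of at least $8m$ points of $\mathbb Z^4$ (Jacobi).

Section A.2 treats grid systems and isolation. Section A.3 proves Proposition 2, and Sections A.4 and A.5 prove Proposition 1. Sections A.6 and A.7 prove the results of Section 3.

### A.2 Grid systems and isolation

The first lemma is a standard row–column–row routing argument.

**Lemma 1.** From a 3-CNF formula with $N\ge1$ clauses and an integer $u\ge1$, one can construct a $u$-grid system with $D=2^{15\lceil N/u^2\rceil}$ that is solvable exactly when the formula is satisfiable. The time is polynomial in $N$, $u$ and $D$.

*Proof.* Distribute the clauses evenly among the cells. Give each occurrence of a variable its own bit, so that a cell holds at most $s=3\lceil N/u^2\rceil$ bits. The clauses become constraints on single cells.

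Link consecutive occurrences of each variable by an equality. Each bit is in at most two links. A link inside a grid row is already a permitted constraint. The other links form a loopless multigraph on the $u$ rows, of maximum degree at most $2us$. Greedily give it a proper edge coloring with $4us$ colors, and reduce the colors modulo $u$. Each row then meets at most $4s$ links of each residue.

For a link of residue $\gamma$ between rows $\alpha$ and $\alpha'$, add one bit to each of the cells $(\alpha,\gamma)$ and $(\alpha',\gamma)$. Replace the link by three equalities, along row $\alpha$, column $\gamma$ and row $\alpha'$. Every cell now holds at most $5s$ bits. ∎

The second lemma is a coordinatewise form of the isolation idea of [15].

**Lemma 2.** One can sample sets $R_1,\dots,R_h\subseteq[m]$, in time polynomial in $m$ and $h$, so that every nonempty $\mathcal S\subseteq[m]^h$ satisfies
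$$\Pr\bigl(|\mathcal S\cap(R_1\times\dots\times R_h)|=1\bigr)\ge(6\lceil\log_2m\rceil+6)^{-h}.$$

*Proof.* Independently for each coordinate, choose $j$ uniformly from $\{1,\dots,\lceil\log_2m\rceil+1\}$. Then keep each value independently with probability $2^{-j}$.

Reveal the coordinates in order. Suppose the surviving elements of $\mathcal S$ take $s\ge1$ values in the current coordinate. If $j=\lceil\log_2s\rceil+1$, then $x=s2^{-j}\in(1/4,1/2]$. Exactly one of these values is then kept with probability at least $x(1-x)>1/6$. If this happens in every coordinate, exactly one element survives. ∎

### A.3 Integer orthogonal completion

Gram–Schmidt orthogonalization can produce denominators whose exponent grows with the dimension. The next lemma keeps that exponent constant.

**Lemma 3.** Let $b>13t$ be an integer, and put $\Gamma=b^7$ and $L=\Gamma+1$. Let $Z\in\mathbb Z^{t\times t}$ be antisymmetric, with entries of absolute value at most $b$. For every $d\ge10t$ there is $O\in\mathbb Z^{d\times d}$ with
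$$OO^\top=L^4I_d,\qquad O_{i,t+j}=L(\Gamma I+Z)_{ij}\quad(i,j\le t).$$

*Proof.* Set $a_0=b^3$ and $a_l=b^3+b^{l-1}$ for $l=1,2,3$. We first construct a $t\times9t$ integer matrix
$$V=[\,\Gamma I+Z\mid a_0I+E_0\mid\cdots\mid a_3I+E_3\mid\Delta_1\mid\cdots\mid\Delta_4\,]$$
with $VV^\top=L^2I_t$. The matrices $E_l$ will be strictly lower triangular, and the $\Delta_l$ diagonal. The entries of $E_0$ will have absolute value less than $3b$, and those of $E_1,E_2,E_3$ less than $b$.

*Step 1: orthogonal rows.* For $i>j$, antisymmetry of $Z$ gives
$$(VV^\top)_{ij}=\sum_{l=0}^3a_lE_l(i,j)-\tau_{ij},\qquad
\tau_{ij}=-(ZZ^\top)_{ij}-\sum_{l=0}^3\sum_{k<j}E_l(i,k)E_l(j,k).$$
Choose the entries in order of increasing $j$. When column $j$ is reached, $\tau_{ij}$ is already determined, and
$$|\tau_{ij}|\le tb^2+12tb^2<b^3.$$
Use the base-$b$ digits of $|\tau_{ij}|$ to write $\tau_{ij}=n_1+n_2b+n_3b^2$ with $|n_l|<b$. Set $E_l(i,j)=n_l$ for $l=1,2,3$, and $E_0(i,j)=-(n_1+n_2+n_3)$. Then $\sum_la_lE_l(i,j)=\tau_{ij}$, so rows $i$ and $j$ are orthogonal. The bounds on the entries are preserved.

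*Step 2: equal norms.* Omit the entry $\Gamma$ and the blocks $\Delta_l$ from a row. What remains has squared norm at most
$$13tb^2+4(2b^3)^2\le17b^6\le2\Gamma+1=L^2-\Gamma^2.$$
By Lagrange's theorem, the four diagonal entries can be chosen to bring the squared norm of the row to $L^2$. They do not affect inner products between rows.

*Step 3: a square matrix.* Put
$$O_0=\begin{pmatrix}0&LV\\ LV^\top&L^2I_{9t}-V^\top V\end{pmatrix}.$$
This matrix is symmetric, and $VV^\top=L^2I_t$ gives $O_0^2=L^4I_{10t}$. Take $O=O_0\oplus L^2I_{d-10t}$. ∎

**Proof of Proposition 2.** Put $t=2u$ and $b=KD$, and define $\Gamma,L$ as in Lemma 3. Then $d\ge10t$, $b>13t$, $b\ge3D$ and $M=L^4$. Impose the following constraints.

- Row $i\le t$ requires $|y_{t+i}|=L\Gamma$.
- Row $\alpha\le u$ requires the numbers $|y_{t+u+\beta}|/(3L)$, $\beta\in[u]$, to be alphabet symbols satisfying all constraints within grid row $\alpha$.
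- Row $u+\beta$, for $\beta\le u$, requires the numbers $|y_{t+\alpha}|/(3L)$, $\alpha\in[u]$, to be alphabet symbols satisfying all constraints within grid column $\beta$.

Each individual constraint is sign-invariant and involves at most two coordinates.

Given a grid solution $x$, set $Z_{\alpha,u+\beta}=3x_{\alpha\beta}=-Z_{u+\beta,\alpha}$, with all other entries zero. The rows of the matrix in Lemma 3 satisfy the constraints.

Conversely, let $o_1,\dots,o_d$ be as in the proposition, and fix a cell $(\alpha,\beta)$. Write $o=o_\alpha$, $o'=o_{u+\beta}$, $k=t+\alpha$ and $l=t+u+\beta$. For some symbols $x,x'$,
$$|o_k|=|o'_l|=L\Gamma,\qquad |o_l|=3Lx,\qquad |o'_k|=3Lx'.$$
Outside coordinates $k$ and $l$, each vector has squared norm at most $L^4-L^2\Gamma^2=L^2(2\Gamma+1)$. Orthogonality and Cauchy–Schwarz give
$$3L^2\Gamma|x-x'|\le|o_ko'_k+o_lo'_l|\le L^2(2\Gamma+1)<3L^2\Gamma.$$
Hence $x=x'$. The row and column assignments agree in every cell, so they solve the grid system. ∎

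### A.4 The polytope of an orthogonal system

Fix an orthogonal system and put $K=2d$. Equip $\mathbb R^d\times\mathbb R^d$ with the inner product
$$\langle(w,y),(w',y')\rangle=\frac12\Bigl(w^\top w'+\frac{y^\top y'}M\Bigr).$$
Unsubscripted norms, matrices and determinants on this space refer to orthonormal coordinates. The vector $c=(2\cdot\mathbf 1,0)$ satisfies $\langle c,(w,y)\rangle=\sum_iw_i$ and $\|c\|^2=K$.

Let $P_{iJ}$ be the convex hull of $\{f\in\mathbb Z^J:\|f\|_2^2\le\rho_{iJ}\}$, and let $h_{iJ}(g)=\max_{f\in P_{iJ}}g^\top f$. Define
$$\mathcal Z=\{(e_i,y):i\in[d],\ y\in\mathbb Z^d,\ \|y_J\|_2^2\le\rho_{iJ}\text{ for all }J\}.$$
Every $z\in\mathcal Z$ has $\langle c,z\rangle=1$ and $\|z\|\le1$. Its norm is one exactly when all its block inequalities are equalities.

We use four families of nonzero linear forms in $(w,y)$, all with integer coefficients.

**(F1)** The forms $w_i$, for $i\in[d]$.

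**(F2)** For each block $J$ and each nonzero $g\in\mathbb Z^J$ with $\|g\|_\infty\le\kappa!(2M)^\kappa$, the form
$$\sum_iw_ih_{iJ}(g)-g^\top y_J.$$

**(F3)** Let $i$ be a row and $\Omega$ a union of at most two blocks. Let $f\in\mathbb Z^\Omega$ have squared block norms $\rho_{iJ}$ and violate a constraint of row $i$ that depends only on $\Omega$. For each such triple, take the form
$$(2\|f\|_2^2-1)w_i+2M\sum_{j\ne i}w_j-2f^\top y_\Omega.$$

**(F4)** Write the preceding forms as $a^\top w+a'^\top y$, and let $\lambda=1+\sum(\|a\|_1+M\|a'\|_1)$, summed over them. The last form is $\lambda\sum_iw_i$ minus their sum. It is positive on $\mathcal Z$.

Denote all these forms by $\ell_1,\dots,\ell_p$. Then
$$\sum_{m=1}^p\ell_m=\lambda\langle c,\cdot\rangle,\qquad \max(K,M)\le p\le(KM)^{O_\kappa(1)},\qquad \lambda\le p^{O_\kappa(1)}. \tag{2}$$
The forms can be listed in time $(KM)^{O_\kappa(1)}$. Put
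$$\mathcal C=\{v:\ell_m(v)\ge0\text{ for all }m\},\qquad Q=\{v\in\mathcal C:\langle c,v\rangle=1\}.$$

**Lemma 4.** Every $v\in\mathcal C$ is a nonnegative combination of points of $\mathcal Z$. In particular, $\|v\|\le\langle c,v\rangle$. A unit vector $(e_i,y)\in\mathcal Z$ lies in $Q$ if $y$ is admissible for row $i$. Otherwise some form (F3) takes the value $-1$ on it.

*Proof.* Let $(w,y)\in\mathcal C$, so that $w\ge0$. Fix a block $J$ and consider the Minkowski sum $P=\sum_iw_iP_{iJ}$. Its support function is $\sum_iw_ih_{iJ}$. Each summand is either $\{0\}$ or full-dimensional, so the same is true of $P$.

If $P=\{0\}$, the forms (F2) with $g$ a signed coordinate vector force $y_J=0$. Otherwise, every facet of $P$ is a sum of faces of the summands. It is therefore parallel to $|J|-1$ linearly independent differences of integer points, with entries of absolute value at most $2M$. Taking minors gives an integer normal with entries at most $\kappa!(2M)^\kappa$ in absolute value. Thus (F2) includes all facet inequalities of $P$, and $y_J\in P$.

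Combining the blocks gives $y=\sum_iw_iy^{(i)}$ with $y^{(i)}\in\prod_JP_{iJ}$. Each $(e_i,y^{(i)})$ lies in the convex hull of $\mathcal Z$. This proves the first assertion.

The forms (F1), (F2) and (F4) are nonnegative on $\mathcal Z$. Let $(e_i,y)\in\mathcal Z$ have norm one. A form (F3) belonging to another row has value $2M-2f^\top y_\Omega\ge0$. A form (F3) belonging to row $i$ has value $\|f-y_\Omega\|_2^2-1$, because $\|f\|_2=\|y_\Omega\|_2$. This is $-1$ if $y_\Omega=f$ and is nonnegative otherwise. ∎

By Lemma 4, every solution gives an orthonormal basis $\{(e_i,\pm o_i)\}$ contained in $Q$. We call it a *solution basis*. Its elements sum to $c$.

The next lemma is a stable converse. Its rounding step uses the variance identity, which also gives the margin bound for vertex hunting in [17].

**Lemma 5.** Let $0\le\eta\le\eta_0:=1/(128K^2M^2)$. If $v_1,\dots,v_K\in Q$ and $|\det(v_1,\dots,v_K)|\ge1-\eta$, then there is a solution basis $z_1,\dots,z_K$ with $\|z_j-v_j\|\le\sqrt{2\eta}$ for all $j$.

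*Proof.* Put $\theta=\sqrt{2\eta}\le1/(8KM)$. Since all $\|v_j\|\le1$, Hadamard's inequality gives $\|v_j\|\ge1-\eta$. Fischer's inequality for the Gram matrix gives $(1-\eta)^2\le1-\langle v_j,v_k\rangle^2$ for $j\ne k$. Hence $|\langle v_j,v_k\rangle|\le\theta$.

By Lemma 4, $v_j$ is the mean of a random point $Y\in\mathcal Z$. The variance identity gives
$$\mathbb E\bigl[\|Y-v_j\|^2+(1-\|Y\|^2)\bigr]=1-\|v_j\|^2\le\theta^2.$$
Both terms in the bracket are nonnegative. So some $z_j\in\mathcal Z$ has $\|z_j-v_j\|\le\theta$ and $1-\|z_j\|^2\le\theta^2$. Also $|\langle z_j,z_k\rangle|\le3\theta$ for $j\ne k$. Inner products of points of $\mathcal Z$ are multiples of $1/(2M)$, and $3\theta<1/(2M)$. The $z_j$ are therefore orthonormal.

A form $a^\top w+a'^\top y$ has squared dual norm $2(\|a\|_2^2+M\|a'\|_2^2)$. For (F3) this is at most $8KM^2$. Every form (F3) is thus at least $-\sqrt{8K}M\theta>-1$ at $z_j$. By Lemma 4, $z_j=(e_i,y)$ with $y$ admissible for row $i$.

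Two orthogonal unit vectors $(e_i,y)$ and $(e_i,y')$ must have $y'=-y$. Each row index therefore occurs at most twice, and hence exactly twice because $K=2d$. For different row indices, orthogonality means $y^\top y'=0$. So the $z_j$ form a solution basis. ∎

### A.5 Proof of Proposition 1

Let $G$ be the $p\times K$ matrix of the map $v\mapsto(\ell_m(v)/\lambda)_m$, and set $X=GG^\top/K$. For two forms with coefficients $(a,a')$ and $(\tilde a,\tilde a')$, the corresponding entry of $X$ is
$$\frac{2(a^\top\tilde a+M\,a'^\top\tilde a')}{K\lambda^2}.$$
So $X$ is computable within the stated time and has common denominator $K\lambda^2$. By (2), $G^\top\mathbf 1=c$, and the entries of $X$ sum to $\|c\|^2/K=1$.

Each $w_i$ is one of the forms. Each $y_k$ is half the difference of the two forms (F2) with $g=\pm e_k$. Hence $\|v\|^2\le\sum_m\ell_m(v)^2$, so
$$\sigma_K(G)\ge1/\lambda. \tag{3}$$
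In particular, $X$ has rank $K$. The procedure outputs $X$ if
$$X\ge0\quad\text{and}\quad\ell_m(c)\ge1\text{ for all }m. \tag{4}$$
Otherwise it reports that there is no solution.

*Parts 1–3.* Let $z_1,\dots,z_K$ be a solution basis, and set $A_{mk}=\ell_m(z_k)/\lambda$. Then $A\ge0$, its columns sum to one by (2), and $AA^\top=GG^\top$. Moreover, $\ell_m(c)=\sum_k\ell_m(z_k)$ is a sum of nonnegative integers that are not all zero. Thus (4) holds, and a report of no solution is always correct.

In the coordinates of this basis, $\mathcal C=\{z:Az\ge0\}$ and $c=\mathbf 1$. Lemma 4 gives (S1).

Let $U$ be orthogonal with $AU\ge0$. By (S1), each column sum of $U$ is at least one. The squares of these sums add to $\|U^\top\mathbf 1\|_2^2=K$, so each sum equals one. The columns thus lie in $Q$, and Lemma 5 with $\eta=0$ shows that they form a solution basis. If the solution is unique up to row signs, $U$ is a permutation matrix. This gives (S2).

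By Lemma 4 and strict convexity of the ball, every unit vector in $Q$ is a point $(e_i,y)$ with $y$ admissible for row $i$. Under the hypothesis of part 3, the only such points are $z_1,\dots,z_K$. This gives (S3).

*Part 4.* Assume (4), put $\varepsilon=\eta_0/(42K^4\lambda^4)$, and suppose that $B,B'\in\mathbb R_+^{p\times K}$ satisfy
$$\|GG^\top-BB'^\top\|_F\le\varepsilon.$$
We show that the system has a solution.

By (3), $\sigma_K(BB'^\top)\ge1/(2\lambda^2)$, so neither factor has a zero column. Rescale corresponding columns $b_j,b'_j$ to have equal norms. Since $0\le b_jb_j'^\top\le BB'^\top$ entrywise and $\|GG^\top\|_F\le K\|X\|_1=K$,
$$\|b_j\|_2^2=\|b_jb_j'^\top\|_F\le K+\varepsilon.$$
Thus $\|B\|,\|B'\|\le2K$. It follows that $\sigma_K(B),\sigma_K(B')\ge1/(4K\lambda^2)$.

Let $G^+$ be the pseudoinverse of $G$, and let $\Pi=I-GG^+$. Then $\|\Pi BB'^\top\|\le\varepsilon$, so $\|\Pi B\|\le4K\lambda^2\varepsilon$. The same bound holds for $B'$. Define
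$$T=G^+B+4K\lambda^3\varepsilon\,c\mathbf 1^\top,\qquad T'=G^+B'+4K\lambda^3\varepsilon\,c\mathbf 1^\top.$$
Every entry of $GG^+B=B-\Pi B$ is at least $-4K\lambda^2\varepsilon$, and every entry of $Gc$ is at least $1/\lambda$. Hence the columns $t_j$ of $T$ lie in $\mathcal C$. So do the columns $t'_j$ of $T'$.

We have $\|G^+B\|,\|G^+B'\|\le2K\lambda$ and $\|G^+B(G^+B')^\top-I\|\le\lambda^2\varepsilon$. The correction term in $T$ and $T'$ has norm $4K^2\lambda^3\varepsilon\le K\lambda$. Therefore
$$\|TT'^\top-I\|\le\lambda^2\varepsilon+20K^3\lambda^4\varepsilon\le\zeta:=\frac{\eta_0}{2K}.$$
In particular, $T$ and $T'$ are invertible.

Put $\mu_j=\langle c,t_j\rangle$ and $\mu'_j=\langle c,t'_j\rangle$. By Lemma 4 these are positive, and $\|t'_j\|\le\mu'_j$. Also
$$\sum_j\mu_j\mu'_j=c^\top TT'^\top c\le K(1+\zeta).$$
The points $v_j=t_j/\mu_j$ lie in $Q$. Hadamard's inequality and the arithmetic–geometric mean inequality give
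$$(1-\zeta)^K\le|\det T|\,|\det T'|\le|\det(v_1,\dots,v_K)|\prod_j\mu_j\mu'_j\le|\det(v_1,\dots,v_K)|\,(1+\zeta)^K.$$
So $|\det(v_1,\dots,v_K)|\ge1-2K\zeta=1-\eta_0$, and Lemma 5 gives a solution.

If there is no solution, then $X$ consequently has no $(\varepsilon/K)$-factorization, because $\|\cdot\|_F\le\|\cdot\|_1$. By (2), $\varepsilon/K\ge p^{-C_\kappa}$ when $C_\kappa$ is large enough. ∎

### A.6 Proofs of the main theorems

**Proof of Theorem 1.** Run Algorithm 1 on a formula with $N$ clauses. Since $u\ge K/80$, there is an absolute constant $C_1$ with
$$\log_2(M+1)\le C_1N/K^2+O_K(1).$$
Fix an integer $\kappa\ge\max\{4,C_1/\delta_0\}$, and let $C=C_\kappa$. In each row the last block norm is determined by the others. The number of choices in step 4 is therefore at most
$$(M+1)^{d^2/\kappa}=O_K\bigl(2^{C_1N/(4\kappa)}\bigr)=O_K\bigl(2^{\delta_0N/4}\bigr).$$

By Lemma 1 and Proposition 2, the formula is satisfiable exactly when one of the resulting orthogonal systems has a solution. By Proposition 1, each matrix produced falls into the first case of the theorem if its system has a solution, and into the second case otherwise.

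Take $\delta=\delta_0/(4C_1C)$ and $K_0\ge\max\{40,1/\delta\}$. Each call of the hypothetical algorithm, including the construction of its input, takes time
$$O_K\bigl((KM)^{C\delta K^2}\bigr)=O_K\bigl(2^{\delta_0N/4}\bigr).$$
The total time is $O_K(2^{\delta_0N/2})$, after increasing $K_0$ to cover steps 1 and 2. This contradicts ETH. ∎

**Proof of Corollary 1.** Consider an instance satisfying (4). Identify the forms $\ell_m/\ell_m(c)$ with points of the hyperplane $\langle c,\cdot\rangle=1$. By (3), they span it affinely.

Let the columns of $W$ be the vertices of an enclosing simplex in this hyperplane. The rows $t_j$ of $W^{-1}$ compute barycentric coordinates, so $t_j\in\mathcal C$ and $\sum_jt_j=c$. The positive numbers $\mu_j=\langle c,t_j\rangle$ sum to $K$, so their product is at most one. Hence
$$|\det W|^{-1}\le|\det(t_1/\mu_1,\dots,t_K/\mu_K)|\le1.$$
If there is a solution, its basis is an enclosing simplex with $|\det W|=1$. Otherwise Lemma 5 gives $|\det W|>1+\eta_0$ for every enclosing simplex.

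Now express the points by their rational coefficients in $(w,y)$, and delete the coefficient of $w_1$, which the others determine. In these coordinates the volume is $|\det W|$ times a known constant with rational square. An approximation within $1+\eta_0/3$ therefore decides whether the system has a solution. The proof of Theorem 1 applies, with $C$ enlarged if necessary. ∎

**Proof of Theorem 2.** A solution is determined up to row signs by the $d^3$ integers
$$(o_i)_k(o_i)_l\in[-M,M],\qquad i,k,l\in[d].$$
For each choice of block norms in Algorithm 1, use Lemma 2 to restrict these products to random sets. Each restriction is a sign-invariant constraint on at most two coordinates of one row, so the result is again an orthogonal system. Apply Proposition 1, and run the hypothetical algorithm with a time limit. Accept only if its output is verified to be a $p^{-C}$-factorization.

If the formula is unsatisfiable, part 4 of Proposition 1 prevents acceptance. If it is satisfiable, some choice of block norms has a solution. For that choice, exactly one solution up to row signs survives with probability at least $(O(\log M))^{-d^3}$. The topic matrix is then sufficiently scattered, by parts 1 and 2.

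Since $K$ is fixed and $\log M=O_K(N)$, polynomially many repetitions in $N$ give acceptance probability at least $2/3$. Verification takes time polynomial in the lengths of the input and output. After decreasing $\delta$ by a constant factor and increasing $K_0$, the total time is $2^{\delta_0N/2}N^{O_K(1)}$. This contradicts randomized ETH.

Finally, if $\widehat A$ is an $\varepsilon$-estimate of $A$, then
$$\|\widehat A\widehat A^\top/K-X\|_1\le2\varepsilon/K\le\varepsilon.$$
An estimation algorithm therefore gives a factorization algorithm. ∎

**Proof of Theorem 3.** Let $u$ be the largest power of two with $4u^2\le d$, so that $u^2>K/32$. Build the $u$-grid system of Lemma 1. Apply Lemma 2 to its $u^2$ variables, which adds only single-cell constraints. If the formula is satisfiable, the resulting grid system has a unique solution with probability at least $N^{-O_K(1)}$.

The integer $L=D+1$ is odd. By Jacobi's theorem we can choose distinct points $f(0),\dots,f(D-1)\in\mathbb Z^4$ of norm $L$, no two of them antipodal. For $f\in\mathbb Z^4$ let
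$$R(f)=\begin{pmatrix}f_1&f_2&f_3&f_4\\-f_2&f_1&-f_4&f_3\\-f_3&f_4&f_1&-f_2\\-f_4&-f_3&f_2&f_1\end{pmatrix}.$$
Then $R(f)R(f)^\top=\|f\|_2^2I_4$, and the $k$th row $R_k(f)$ is a fixed signed permutation of $f$.

Let $H$ be a Sylvester–Hadamard matrix of order $u^2$, with columns indexed by the grid cells. For an assignment $x$, let $O(x)$ have $4\times4$ blocks $H_{\gamma s}R(f(x_s))$. Pad it to order $d$ by a diagonal block $uL\,I$. Then $O(x)O(x)^\top=MI_d$, where $M=(uL)^2$.

Define an orthogonal system with one block of four coordinates for each cell, and singleton blocks for the padding. Use the block norms of $O(x)$, which do not depend on $x$. In row $(\gamma,k)$ require, for every pair of cells $s,s'$, that
$$(y_s,y_{s'})=\pm\bigl(H_{\gamma s}R_k(f(a)),\ H_{\gamma s'}R_k(f(a'))\bigr)$$
for some symbols $a,a'$ satisfying all grid constraints on these two cells.

Each block of $y$ determines its symbol and its sign, and the constraints make all the signs equal. The admissible vectors of row $(\gamma,k)$ are thus exactly the corresponding rows of $\pm O(x)$, as $x$ ranges over grid solutions. A padding row $i$ admits only $\pm uL\,e_i$.

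If the grid system has no solution, the orthogonal system has none. If it has exactly one, part 3 of Proposition 1 gives a strictly scattered topic matrix. Here $\log_2M=O(N/K)+O_K(1)$, and no block norms need to be enumerated. Repeat and verify as in the proof of Theorem 2. An algorithm with running time $O(p^{\delta K})$ then decides satisfiability in time $2^{O(C(\delta+1/K)N)}N^{O_K(1)}$. For small $\delta$ and large $K_0$, this contradicts randomized ETH. ∎

### A.7 Proof of Proposition 3

Intersect the column space of $X$ with the probability simplex in $\mathbb R^p$. Each vertex of this polytope is determined by $K-1$ vanishing coordinates. The vertices can therefore be listed in time $p^{O(K)}\Lambda^{O(1)}$.

Every point of the polytope is $Az$ with $Az\ge0$ and $\mathbf 1^\top z=1$. By (S1), $\|z\|_2\le1$. The topics correspond to the unit vectors $z=e_k$, so they are among the vertices. Express the vertices in a rational basis of the column space. Their coordinates are $\xi=\Phi z$ for a fixed invertible matrix $\Phi$.

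Suppose (S2) holds. By Hadamard's inequality, any $K$ vertices have determinant at most $|\det\Phi|$ in absolute value. Equality holds exactly when their vectors $z$ are orthonormal, which by (S2) means that they are the topics. Checking all $K$-subsets takes time $p^{O(K^2)}\Lambda^{O(1)}$.

Suppose (S3) holds. The vertices and the columns of $\Phi$ have encoding length $\Lambda^{O(1)}$, by Cramer's rule. So do the vectors $z$. Every vertex other than a topic thus satisfies $\|z\|_2^2\le1-\omega$ for an explicit $\omega=2^{-\Lambda^{O(1)}}$.

Maximize $\log\det\Sigma$ over positive definite $\Sigma$, subject to $\xi^\top\Sigma\xi\le1$ for every vertex. The ellipsoid method [7] finds a feasible point within additive error $\gamma$ of the optimum, in time polynomial in $p^K$, $\Lambda$ and $\log(1/\gamma)$.

Put $\Sigma'=\Phi^\top\Sigma\Phi$. The choice $\Sigma'=I$ is feasible, and the constraints at the topics give $\operatorname{tr}\Sigma'\le K$. The eigenvalues $\nu_j$ of the computed $\Sigma'$ therefore satisfy
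$$\sum_j(\nu_j-1-\log\nu_j)\le\gamma.$$
For $\gamma$ a small constant multiple of $\omega^2$, this gives $\|\Sigma'-I\|\le\omega/4$. Then $\xi^\top\Sigma\xi\ge1-\omega/4$ at every topic, and $\xi^\top\Sigma\xi\le1-3\omega/4$ at every other vertex. The topics are the $K$ vertices with the largest values. ∎
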